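# Negation and Termination in Sequence Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence Datalog without negation expresses only queries that are preserved under homomorphisms. We ask when negation is needed for a query that does have this property. We use the setting of Aamer, Hidders, Paredaens and Van den Bussche: there are infinitely many atomic values, inputs and outputs are flat, and programs must terminate on every input.

We first determine the negation-free language exactly. A query belongs to it if and only if, given any bound on the length of the input sequences, one can compute a classical Datalog program for it, with constants from one fixed finite set. We then answer our question for every fragment. Negation can always be removed from preserved queries unless the fragment has both recursion and intermediate predicates. Except in the weakest case, removing it requires both of those features. In the full language it cannot always be removed, but it is needed only to make the program stop. Finally, for boolean queries invariant under renaming, we characterize by pebble games what negation-free programs can do when evaluation may stop at acceptance.

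## 1 Introduction

Datalog with concatenation has served as a query language for sequence databases since the work of Bonner and Mecca [4, 15]. Aamer, Hidders, Paredaens and Van den Bussche [1] compared its fragments. They considered six features: higher arity (A), equations (E), intermediate predicates (I), negation (N), packing (P) and recursion (R). The 64 resulting fragments fall into eleven classes of equal power.

Negation is the one feature whose primitivity they could settle in a line: without it, every query is monotone. In fact more is true. Answers survive when facts are added, and also when atomic values not named in the program are identified. In other words, the query is preserved under homomorphisms. We call such queries *preserved*.

Many preserved queries are naturally written with negation. Suppose we store event logs and want those in which every event has been approved:

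```
Bad($u·@e·$v) ← Log($u·@e·$v), ¬Ok(@e).
S($x)         ← Log($x), ¬Bad($x).
```

Here negation can be avoided by scanning each log recursively. Our question is whether something similar always works. *Can negation be removed from a program whose query is preserved, and which features must be given in exchange?*

For classical databases there are strong positive answers. Negation can be removed from preserved first-order queries, by Rossman's theorem [17]. It can also be removed from preserved Datalog queries with nonequalities and negated inputs, by a theorem of Feder and Vardi [8]. Sequences bring two new considerations. Equations can impose arithmetic conditions on lengths, and recursion need not terminate.

We obtain the following results.

1. We characterize the queries of terminating negation-free programs (Theorem 4.2). They are the queries that, on sequences of length at most ℓ, are given by a classical Datalog program computable from ℓ, with constants from a fixed finite set. Such programs can do arbitrary computations on the length of the longest sequence. On ordinary relational data they are no stronger than Datalog.

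2. A preserved query computed without recursion, or without intermediate predicates, can be computed without negation (Theorems 4.4 and 4.5).

3. The replacement may need both recursion and intermediate predicates (Theorems 5.1 and 5.2). This happens already for a single nonrecursive rule with one nonequality.

4. In the full language, some preserved polynomial-time query needs negation (Theorem 5.3). Yet every computable preserved query has a program whose only negation is one nonequality, and deleting that nonequality can affect termination but never the output relation (Theorem 4.7).

5. For boolean queries, one might interrupt evaluation upon acceptance. For queries invariant under renaming, we characterize the resulting power of negation-free programs by existential pebble games (Theorem 7.1). It is strictly larger, but still misses the query of Theorem 5.3.

Table 1 gives the answer for the six classes of [1] that have negation.

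| Fragment | Weakest negation-free fragment expressing all its preserved queries |
|---|---|
| {N} | ∅ |
| {E,N}, {I,N}, {N,R}, {E,N,R} | {I,R} |
| {I,N,R} | there is none |

*Table 1: The price of removing negation.*

Besides the two preservation theorems, the closest earlier work concerns existential rules. Marnette [14] showed that termination of the Skolem chase is governed by one *critical instance*, and rule sets on which that chase always terminates are known to have only the power of Datalog; see [19]. One direction of Theorem 4.2 adapts this argument. For sequences there is a critical instance for each length, and our converse shows that these instances account for the whole limitation.

Sections 2 and 3 give definitions and basic tools. Sections 4 and 5 contain the expressibility and inexpressibility results, which Section 6 combines. Section 7 treats early stopping, and Section 8 discusses further related work.

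## 2 Sequence Datalog

We recall the definitions of [1].

### 2.1 Data model

Fix a countably infinite set **dom** of *atomic values*, identified with the natural numbers when we speak of computability. A *path* is a finite sequence of values. A *value* is an atomic value or a *packed* path ⟨p⟩. We write · for concatenation and ε for the empty path.

A *fact* is an expression R(p₁,…,pₙ) with paths pᵢ. Its *size* is the number of occurrences of atomic values plus the number of bracket pairs. An *instance* is a finite set of facts, and it is *flat* if nothing in it is packed.

For a flat instance J, let len(J) be the greatest length of a path in J, or 0 if there is none. We call J *ℓ-bounded* if len(J) ≤ ℓ.

### 2.2 Syntax and semantics

*Path expressions* are built like paths, but may contain *atomic variables* `@x` and *path variables* `$x`. A *rule* has a predicate as its head. Its body consists of predicates and equations between path expressions, each possibly negated. Atomic values in rules are called *constants*.

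Rules must be *safe*, meaning that all their variables are limited. Variables in positive body predicates are limited. If all variables on one side of a positive equation are limited, then so are those on the other side.

A *program* is a finite set of safe rules, stratified in the usual way. It is *semipositive* if the only predicates it negates are input predicates; nonequalities are allowed. It is *negation-free* if it negates nothing.

We write P(J) for the stratified least model of P containing J. This model may be infinite, and P *terminates* on J if it is finite. The output relation is always called S, and P[J] denotes the set of S-facts in P(J).

We use two conventions. A non-input relation without rules is empty. A nullary predicate R is written R(ε), and rules stated for unary relations are specialized accordingly.

## 3 Fragments, queries, and homomorphisms

### 3.1 Fragments and queries

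A program has feature A if some predicate has arity above one, and feature I if its heads use at least two relation names. It has E, N, P or R if it uses equations, negation, packing or recursion, respectively. A nonequality counts as both E and N. A *fragment* is a set of features.

Input schemas consist of relation names of arity at most one. A *query* is a total map from flat instances over such a schema to flat instances over S, which also has arity at most one. A program P *computes* Q if, on every flat instance J, it terminates and P[J] = Q(J). We write F ≤ G if every query expressible in fragment F is expressible in G.

We need only the following results of [1].

**Proposition 3.1** ([1, Section 4]). *For every fragment F, we have F ≤ F − {A}. Moreover, {A,E,I,P} ≤ {E}, {A,N,P} ≤ {N}, and {E,N} ≤ {I,N}.*

We therefore use higher arities freely.

### 3.2 Preserved queries

Let C be a finite subset of **dom**. A *C-homomorphism* from J to K is a map h: **dom** → **dom** that fixes C pointwise and satisfies h(J) ⊆ K. Here h is applied to each occurrence of an atomic value, so it does not change sizes.

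A query Q is *C-preserved* if h(Q(J)) ⊆ Q(K) for all such h, J and K. It is *preserved* if it is C-preserved for some finite C. We may always enlarge C.

**Lemma 3.2.** *Let P be negation-free with constants in C, and let h be a C-homomorphism from J to K. Then h(P(J)) ⊆ P(K).*

*Proof.* If a valuation satisfies an equation, so does its composition with h. Hence h maps derivations from J to derivations from K. ∎

In particular, negation-free programs compute only preserved queries.

### 3.3 Plain programs

Call a program *plain* if its predicates are unary and it has no path variables, packing, equations or negation. Reading R(x₁·…·xₘ) as Rᵐ(x₁,…,xₘ) turns flat instances into relational structures and plain programs into classical Datalog programs. Plain programs always terminate.

Suppose a plain program with boolean output is run only on instances that avoid its constants. Then the constants can be removed, as follows. Instantiate subsets of the variables by constants in all ways. Discard the rules that have a constant in an input predicate. Record the remaining constants, with their positions, in the relation names.

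Once the sizes of facts are bounded, path variables are no longer needed. The next lemma extends the simulation for paths of length two in [1, Section 5.2].

**Lemma 3.3.** *From a program P and a number s one can compute a program Pˢ with no new constants, which is plain except for negated predicates and nonequalities between atomic variables or constants. Its facts represent facts of P, and flat input and output facts represent themselves. For every flat J:*

1. *Pˢ is negation-free, nonrecursive, or semipositive whenever P is.*
2. *If all facts of P(J) have size at most s, then Pˢ(J) represents exactly P(J).*
3. *If P is negation-free, then Pˢ(J) represents a subset of P(J), and Pˢ reproduces every rule application of P whose body facts have size at most s.*

*Proof.* Consider a rule application whose positive body facts have size at most s. Variables in positive predicates then have size at most s. A bound on the variables on one side of a positive equation gives a bound on those on the other side. By safety, we can thus compute a bound t on the sizes of all variables.

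The *shape* of a path is what remains when its atomic values are replaced by blanks. There are finitely many shapes of size at most t. Replace the path variables by such shapes in all possible ways, filling the blanks with new atomic variables.

An equation is now false if its sides have different shapes. Otherwise it is a conjunction of atomic equalities. We remove positive equations by substitution, discarding unsatisfiable rules. A negated equation is either true or a disjunction of atomic nonequalities, and we split the rule accordingly. Every remaining variable occurs in a positive predicate.

Input predicates with packing are false, and we simplify accordingly. We keep flat input and output predicates. Every other predicate T(e₁,…,eₙ) becomes T_σ(z), where σ is its tuple of shapes and z lists its atomic variables and constants in order.

Every application of a new rule represents an application of an old one. Conversely, every old application with variables of size at most t is represented. Statements 2 and 3 follow by induction on strata and derivations, and statement 1 holds by construction. ∎

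A computable preserved query can also be approximated from below by plain programs.

**Lemma 3.4.** *Let Q be computable and C-preserved. From n one can compute a plain program Tₙ, with constants in C, such that for every flat K:*

1. *Tₙ[K] ⊆ Q(K);*
2. *Q(J) ⊆ Tₙ[K] for every n-bounded J ⊆ K with at most n atomic values.*

*Proof.* Take a set Z of n values outside C. For each n-bounded instance J over C ∪ Z and each fact f in Q(J), include the rule f ← J, reading the elements of Z as atomic variables.

Every value in f lies in C or occurs in J. Otherwise we could move that value while fixing J, and Q(J) would be infinite. So the rule is safe.

An application of the rule gives a C-homomorphism from J to K, which proves statement 1. Statement 2 follows by renaming. ∎

## 4 Expressibility results

### 4.1 An interpreter

One negation-free program can generate and run infinitely many Datalog programs, of unbounded arity. A unary relation Clock tells it which ones to run. Fix a constant a.

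**Lemma 4.1.** *Let D₀, D₁, … be a computable sequence of plain programs over one input schema, with constants in a finite set C. There is a program in {A,I,R} with the following property. On a flat input J with Clock = {aⁿ : n ∈ M}, where M ⊆ ℕ, its output is the union of the Dₙ[J] for n ∈ M. Its least model is finite if M is finite.*

*Proof.* We proceed in three steps.

*Step 1: A fixed instruction set.* Following the idea of Quine's predicate functors [16], we rewrite each Dₙ using only these forms of rules:

```
T(p)        ← .                  for p in C ∪ {ε}
T($x·$y)    ← U($x), V($y).      product
T($x·@u)    ← U(@u·$x).          rotate
T(@v·@u·$x) ← U(@u·@v·$x).       swap
T(@u·$x)    ← U(@u·@u·$x).       merge
T(@u·@u·$x) ← U(@u·$x).          duplicate
T($x)       ← U(@u·$x).          drop
```

We also allow an input instruction, which copies to T the paths of a given length m from an input relation. An output instruction copies T to S.

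Use a separate name for each relation of Dₙ and each length with which it occurs. To translate a rule, take the product of {ε}, its body relations, and a singleton for each of its constants. Rotations and swaps generate all permutations of the columns. So we can merge the columns that must be equal, and then drop, duplicate and permute columns to obtain the head. A product with {ε} copies the result to the name of the head.

Each intermediate result gets a fresh name. Hence every name holds paths of one fixed length. We encode names as strings over two constants, using disjoint sets of names for different n.

*Step 2: Generating the instructions.* For each form we introduce a *code relation* listing its instructions. For example, Rot(t,s) says that name t receives the rotations of name s. The fact In_R(t,aᵐ) describes an input instruction, and Out(t) an output instruction.

For each code relation, take a deterministic machine with several stacks that, started on aⁿ, displays the tuples for Dₙ one after another and then halts. As in [4], such a machine is simulated without negation. Each state becomes a relation with one argument per stack, and each transition becomes a rule such as

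```
State2(d·$x, $y) ← State1($x, c·$y).
```

One rule creates the initial configuration from Clock. Another copies the displayed tuples to the code relation. Each n ∈ M contributes finitely many facts.

*Step 3: Executing the instructions.* The fact F(t,p) says that name t holds path p. Each form of instruction becomes one rule. We show rotation, input and output, where R ranges over the input relations:

```
F($t, $x·@u)     ← Rot($t,$s), F($s, @u·$x).
F($t, $x)        ← In_R($t,$m), R($x), Len($x,$m).
S($x)            ← Out($t), F($t,$x).
Len(ε, ε)        ← .
Len($x·@u, $m·a) ← Len($x,$m), R($x·@u·$y).
```

The relation Len pairs ε and each prefix of an input path with its length in unary. Names and data occupy different arguments, so no confusion arises when the input contains our constants.

By induction on derivations, F holds exactly the relations of the rewritten programs Dₙ with n ∈ M. Each of these programs has finitely many names, each holding paths of fixed length over finitely many values. Both claims follow. ∎

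### 4.2 Programs without negation

The power of the interpreter depends on how far its clock can be advanced. Without negation, we can advance it to the length of the longest input path. It turns out that nothing more is possible.

**Theorem 4.2.** *For a query Q, the following are equivalent.*

1. *Q is computed by a negation-free program.*
2. *There is a computable sequence D₀, D₁, … of plain programs, with constants in one finite set, such that D_ℓ[J] = Q(J) for every ℓ and every ℓ-bounded J.*
3. *Q is expressible in {I,R}.*

*Proof.* Clearly 3 implies 1.

Assume 1, with program P. Let C consist of a and the constants of P. Let Full_ℓ be the instance of all flat input facts of length at most ℓ over C. Since P terminates on Full_ℓ, we can compute a bound s on the sizes of the facts in P(Full_ℓ).

Sending every value outside C to a gives a C-homomorphism from any ℓ-bounded J to Full_ℓ. By Lemma 3.2, all facts of P(J) have size at most s. By Lemma 3.3, we can take D_ℓ = Pˢ. This proves 2.

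Assume 2. Delete from Dₙ every rule with an input predicate longer than n. This changes nothing on n-bounded instances. For arbitrary J we now have Dₙ[J] = Q(Jₙ), where Jₙ consists of the facts of J of length at most n.

Apply Lemma 4.1 and add the rule

```
Clock($m) ← Len($x,$m).
```

The resulting program terminates, and outputs the union of the Q(Jₙ) for n ≤ ℓ = len(J). Since D_ℓ is monotone,

Q(Jₙ) = D_ℓ[Jₙ] ⊆ D_ℓ[J] = Q(J),

with equality for n = ℓ. So the program computes Q. Removing arity gives 3. ∎

**Corollary 4.3.**

1. *For each fixed ℓ, negation-free programs that terminate on all flat instances express, on ℓ-bounded instances, exactly the queries of classical Datalog.*
2. *Let g be a computable function. Every computable preserved query agrees with some query in {I,R} on all instances J having at most g(len(J)) atomic values.*

*Proof.* The first statement is immediate. For the second, use the same clock with Dₙ = T_max(n,g(n)) from Lemma 3.4. ∎

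The second statement explains why the limitation does not appear over a fixed finite alphabet, or when the input is a single sequence.

### 4.3 Negation without recursion

Theorem 4.2 lets us remove negation for each length separately, provided we do so effectively.

Rossman [17] proved that a first-order sentence over a finite relational vocabulary, if preserved under homomorphisms between finite structures, is equivalent on finite structures to an existential-positive sentence. The quantifier rank of the latter is bounded by a computable function of the given sentence.

An existential-positive sentence of given rank is equivalent to a union of conjunctive queries of computably bounded size. So from a preserved sentence we can compute a number b such that every finite model has a substructure with at most b elements that is also a model.

**Theorem 4.4.** *Every preserved query computed by a nonrecursive program is expressible in {I,R}.*

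*Proof.* Let P compute the C-preserved query Q. We may assume that C = {c₁,…,cᵣ} is nonempty and contains the constants of P. Fix ℓ.

Apply the size estimate from the proof of Lemma 3.3 to the relations of P in dependency order. This gives a computable bound s on the sizes of all facts on ℓ-bounded inputs. On those inputs, the nonrecursive program Pˢ computes Q.

For each m ≤ s, translate Pˢ into a domain-independent first-order formula φₘ(y₁,…,yᵣ,x₁,…,xₘ). It says that x₁·…·xₘ is output, with distinct elements yᵢ playing the roles of the cᵢ. Its vocabulary consists of the Rʲ with j ≤ ℓ. A nullary symbol is represented by the nonemptiness of a unary one.

With new unary symbols Uᵢ and Vⱼ, let ψₘ be the sentence

∃ȳ ∃x̄ ( ⋀ᵢ Uᵢ(yᵢ) ∧ ⋀ⱼ Vⱼ(xⱼ) ∧ (φₘ(ȳ,x̄) ∨ "two of the yᵢ are equal") ).

This sentence is preserved under homomorphisms between finite structures. If the images of the witnesses yᵢ are not distinct, the last disjunct holds in the target. If they are distinct, then the yᵢ are distinct too. After renaming we then have a C-homomorphism, and Q is C-preserved.

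Compute a number b ≥ ℓ that serves as Rossman's bound for all the ψₘ. Let K be ℓ-bounded, and let S(d₁·…·dₘ) be in Q(K). View K as a structure on its atomic values together with C, and put Uᵢ = {cᵢ} and Vⱼ = {dⱼ}. This is a model of ψₘ.

In a submodel with at most b elements, the witnesses must again be the cᵢ and dⱼ. Hence S(d₁·…·dₘ) is in Q(J) for some J ⊆ K with at most b atomic values. So the program T_b of Lemma 3.4 computes Q on ℓ-bounded instances, and Theorem 4.2 applies. ∎

### 4.4 Negation without intermediate predicates

Here the lengths are bounded for a different reason: everything the program derives is part of its output. Once they are bounded, we are in the situation treated by Feder and Vardi [8]. We include a proof of their result in the effective form we need, with constants and outputs.

**Theorem 4.5.** *Every preserved query computed by a program without intermediate predicates is expressible in {I,R}.*

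*Proof.* Let P compute the C-preserved query Q, where C contains a and the constants of P. By stratification, P is semipositive. Fix ℓ.

Every ℓ-bounded instance maps to Full_ℓ. Hence all its input and output facts have size at most s = max(ℓ, len(Q(Full_ℓ))), a number we can compute. So Pˢ is semipositive and computes Q on ℓ-bounded instances. By Theorem 4.2, it suffices to construct a plain program D that does the same. All instances in the rest of the proof are ℓ-bounded.

*The construction.* For a fact f and an instance J, let J|f consist of the facts of J whose values all lie in C or occur in f. The *type* of (f,J) is the pair (f, J|f), up to renaming of values outside C. Take a relation name T_τ for each type τ. If f has path p and (f,J) has type τ, write fᴶ for T_τ(p).

Choose a finite set Z, disjoint from C, with at least as many elements as any rule of Pˢ has variables. Consider every triple (r,ν,J) in which

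- r is a rule of Pˢ and ν is a valuation of its variables in C ∪ Z;
- J is an instance over C and the range of ν; and
- J and ν satisfy the input literals and nonequalities of r.

Let f₀ be the head of r under ν, and let f₁,…,fₙ be its non-input body facts. We put in D the rule

f₀ᴶ ← J, f₁ᴶ, …, fₙᴶ,

reading the elements of Z as variables. It is safe because r is. We also add rules that copy T_τ to S for each type τ of an S-fact occurring in these rules.

*Completeness.* If Pˢ derives f on K, then D derives fᴷ. This follows by induction: for each rule application, take as J the restriction of K to C and the values used, renamed into C ∪ Z. Hence Q(K) ⊆ D[K].

*Soundness.* Suppose D derives T_τ(p) on K, where τ is the type of (f,J). We claim that there are an instance H and a C-homomorphism h from H to K such that

- Pˢ derives f on H;
- H|f = J|f; and
- h maps the path of f to p.

The claim is invariant under renaming. So assume that the last step applies the rule for (r,ν,J) under a valuation g, with f = f₀. By induction we have Hᵢ and hᵢ for each (fᵢ,J). The map hᵢ agrees with g on the values of fᵢ.

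Rename the values of Hᵢ that are neither in C nor in fᵢ, so that they lie outside Z and occur in no other Hⱼ. Let H = J ∪ H₁ ∪ … ∪ Hₙ. The maps g and hᵢ combine into a C-homomorphism h from H to K.

A fact of Hᵢ over C ∪ Z belongs to Hᵢ|fᵢ = J|fᵢ. So the facts of H over C ∪ Z are exactly those of J. In particular, H|f₀ = J|f₀.

Next, take a fact of J, or of Hⱼ with j ≠ i, that uses only C and values of Hᵢ. It uses only C and values of fᵢ, so it lies in J|fᵢ ⊆ Hᵢ. Thus H adds no facts over C and the values of Hᵢ. The derivation of fᵢ, including its negative tests, therefore remains valid on H. Now r fires under ν, which proves the claim.

If f is an S-fact, the claim gives f ∈ Q(H). Preservation then gives S(p) ∈ Q(K). ∎

### 4.5 Negation alone

In the weakest fragment, nothing is needed in exchange for negation.

**Proposition 4.6.** *Every preserved query in {A,N,P} is expressible in the empty fragment.*

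*Proof.* By Proposition 3.1, take a program in {N}. Let C contain its constants and witness preservation.

Make a version of each rule for every subset of its path variables, replacing that subset by ε. Discard the versions in which some predicate occurs both positively and negatively. In the others, delete the negated predicates, and force each remaining path variable `$x` to be nonempty by replacing it with `@x'·$x`. Every original answer is still produced.

Conversely, suppose a valuation ν with nonempty values satisfies the positive predicates of a retained version in K. Let ν° give each variable a value of the same length, using pairwise distinct atomic values outside C throughout. Let J consist of the positive body facts under ν°.

Distinct expressions have distinct values under ν°. So the version, with its negated predicates, fires on J. Mapping ν° to ν position by position is a C-homomorphism from J to K. Hence the head under ν is a correct answer on K. ∎

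### 4.6 One nonequality

With a nonequality, the clock can also count the distinct atomic values in the input.

**Theorem 4.7.** *Every computable preserved query Q is expressible in {I,N,R}. Moreover, Q is computed by a program whose only negated atom is one nonequality between atomic variables. Deleting this atom gives a negation-free, possibly nonterminating, program P′ with P′[J] = Q(J) for all flat J.*

*Proof.* Apply Lemma 4.1 to the programs Tₙ of Lemma 3.4, with the following clock. Again R ranges over the input relations.

```
Dom(@u)              ← R($x·@u·$y).
New(ε, @u, a)        ← Dom(@u).
New($x·@v, @u, $m·a) ← New($x,@v,$m), New($x,@u,$m), @u ≠ @v.
Clock($m)            ← New($x,@u,$m).
Clock($m)            ← Len($x,$m).
```

By induction, New(p,u,aʲ) holds exactly when p·u is a list of j distinct values from J. So the clock runs up to the maximum of len(J) and the number of values in J. The program terminates, and by Lemma 3.4 it outputs Q(J).

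Deleting the nonequality only adds further powers of a to Clock. Since Tₙ[J] ⊆ Q(J) for every n, the output is unchanged.

To obtain a program in {I,N,R}, add the rule `Eq(@u,@u) ← Dom(@u)`, replace the nonequality by `¬Eq(@u,@v)`, and remove arity. ∎

**Remark 4.8.** The proof of [1, Lemma 4.5] eliminates nonequalities using an auxiliary copy of a stratum from which they have been deleted. The program above shows that this copy need not terminate.

For programs without packing, the step can be repaired as follows. Compute the complement of Eq on the input values and constants in preliminary strata. Then express e ≠ e′ by saying that one side is a proper prefix of the other, or that a common prefix is followed by different values. Our use of that lemma, in Proposition 3.1, concerns only nonrecursive programs and is unaffected.

## 5 Inexpressibility results

We now show that the features introduced in Theorems 4.4 and 4.5 are necessary, and that the negation in Theorem 4.7 cannot be avoided.

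### 5.1 Equations

Over a fixed finite alphabet, a nonequality between words can be replaced by equations [11]. Over **dom** this can fail even when the query is preserved. The idea is to use a nonequality that acts as a comparison of lengths.

**Theorem 5.1.** *There is a preserved boolean query, computed by one rule in {E,N}, such that every negation-free program computing it uses both recursion and intermediate predicates.*

*Proof.* Let u abbreviate `$w·a·a·@b` and let v abbreviate `$w·a·@b·@b`. The rule is

```
S ← W(@b·$w), X($x), Y($y),
    a·$w = $w·a,  $x·u = u·$x,  $y·v = v·$y,  $x ≠ $y·a.
```

*The query is preserved.* Take values b, w, x, y that satisfy the positive literals. Then w is a power of a, and u and v have the same length, which is at least 3.

If b = a, then x and y are powers of a, and the nonequality says that |x| ≠ |y| + 1.

If b ≠ a, then neither u nor v is a proper power. Commuting words are powers of a common word, so x is a power of u and y is a power of v. Both lengths are multiples of |u|. Hence |x| ≠ |y| + 1, and the nonequality holds as well.

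In both cases the nonequality is equivalent to |x| ≠ |y| + 1. Homomorphisms do not change lengths, so the query is {a}-preserved.

*Reduction to systems of equations.* Suppose a negation-free program computes the query and lacks recursion or intermediate predicates. In the second case, its recursive rules derive S from S and can be deleted. By Proposition 3.1, we may therefore assume that the program is in {E}.

Fix a value b ≠ a that does not occur in the program. We consider the instances

J(z,x,y) = {W(z), X(x), Y(y)}, with z, x, y ∈ {a,b}*.

On these, each body predicate amounts to an equation with z, x or y.

By safety, the value of each variable contains a bounded number of occurrences of constants other than a. Make these occurrences explicit in all possible ways, with new variables for the stretches between them. The two sides of an equation must show the same sequence of such constants, and the equation then splits into equations between the stretches.

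We obtain finitely many systems of equations, whose only constant is a, with distinguished variables z, x, y. The program accepts J(z,x,y) exactly when one of the systems has a solution over {a,b} with these three values.

*Directions.* A *direction* of a system assigns a natural number λ(t) to each variable t, subject to two conditions:

- λ is zero on z and on the atomic variables;
- the two sides of each equation have the same total, where constants count zero.

Sums of directions are directions. If ν is a solution and λ a direction, then giving each t the power of a of length |ν(t)| + λ(t) is again a solution.

The *drift* of λ is λ(x) − λ(y). Call a system *flexible* if it has a direction of positive drift p and one of negative drift −q. Fix such a pair for every flexible system. Choose n ≥ 3 with n ≡ 1 modulo each of these numbers p.

*The contradiction.* Put z = b·aⁿ⁻³, u = aⁿ⁻¹·b and v = aⁿ⁻²·b·b. The query is true on J(z, uᵐ⁺¹, vᵐ) for every m. So one system has corresponding solutions νₘ for infinitely many m.

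By Dickson's lemma, there are two of these, m < m′, such that no variable has fewer a's or fewer b's under ν_m′ than under νₘ. Atomic variables must then have the same value in both solutions.

The increases in the number of a's form a direction of drift m′ − m. The increases in the number of b's form a direction of drift m − m′. So the system is flexible. Let p and −q be the drifts fixed for it earlier.

Add up qn − (n−1)/p copies of the direction of drift p, and pn copies of the direction of drift −q. The sum has drift 1 − n. Under νₘ we have |x| − |y| = n. We therefore obtain a solution in powers of a with |x| = |y| + 1. The program accepts the corresponding instance, but there x = y·a, so the query is false. ∎

### 5.2 Recursion

Without intermediate predicates, negation can help a program tell why a fact was derived.

**Theorem 5.2.** *There is a preserved query in {N,R} such that every negation-free program computing it uses both recursion and intermediate predicates.*

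*Proof.* The input is a directed graph with source and destination nodes.

```
S(@x) ← Src(@x).
S(@x) ← Dst(@x).
S(@y) ← S(@x), ¬Dst(@x), Edge(@x·@y).
S(ε)  ← Src(@x), Dst(@x).
S(ε)  ← S(@x), ¬Dst(@x), Edge(@x·@y), Dst(@y).
S(@y) ← S(ε), Edge(@x·@y).
```

If no destination is reachable from a source, the output consists of the destinations and the nodes reachable from a source. Otherwise, a shortest path from a source to a destination yields S(ε). The output then consists of ε, the sources, the destinations and all nodes with an incoming edge. The second description includes the first, and homomorphisms preserve reachability. So the query is preserved.

Suppose a negation-free program computes it and lacks one of the two features. By Proposition 3.1, we may assume that it has no intermediate predicates. Let k bound the number of predicates in its rule bodies.

Let J be a directed path with k + 1 edges, whose first node is the only source and whose last node is the only destination. Consider the first rule application that derives S(ε). All S-facts in its body hold single nodes, and some edge is not used in its body.

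Form K by deleting this edge and making every node after it a destination. The correct output on K contains all the nodes, but not ε. Yet the same rule application is valid on K and derives S(ε), a contradiction. ∎

### 5.3 Recursion with intermediate predicates

Read each path x·y·z of length three in a relation Rᵢ, for i = 0, 1, as the equation x + y + z = i modulo 2. Let Unsolvable be the boolean query asking whether these equations have no solution. It is ∅-preserved and computable in polynomial time. As a query on two ternary relations, it is not expressible in classical Datalog [7]; see also [2].

**Theorem 5.3.** *The query Unsolvable is expressible in {I,N,R}, but no negation-free program computes it.*

*Proof.* The first statement follows from Theorem 4.7. If the second failed, Theorem 4.2 would give a plain program for the query on 3-bounded instances. Remove its constants as in Section 3.3. The resulting Datalog program is correct on instances that avoid those constants, and hence, by renaming, on all 3-bounded instances. This is impossible. ∎

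## 6 Assembling the classification

We can now answer our question for every pair of fragments.

**Theorem 6.1.** *Let F be a fragment with negation and G a fragment without it. Every preserved query expressible in F is expressible in G if and only if one of the following holds:*

1. *F ⊆ {A,N,P};*
2. *G contains both I and R, and F does not contain both.*

*Proof.* Condition 1 suffices by Proposition 4.6. Condition 2 suffices by Theorems 4.4 and 4.5.

Suppose that neither holds. If F contains both I and R, Theorem 5.3 gives a preserved query in F that is not in G.

Otherwise G lacks I or R, while F contains at least one of E, I and R. If F contains E or I, use Theorem 5.1 together with {E,N} ≤ {I,N}. If F contains R, use Theorem 5.2. ∎

This proves Table 1. It also describes intersections that the Hasse diagram of [1] does not show. If F is any fragment below the top class, then the queries expressible both in F and in {I,R} are exactly the preserved queries of F. For F = {I,N}, Theorem 5.1 shows that these are strictly more than the queries of {I}.

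## 7 Early stopping

The proof of Theorem 4.2 uses termination on the instances Full_ℓ, where a boolean query will typically be true. One may object that an evaluator could simply stop once it has derived S. We determine how much this would help.

Say that a negation-free program *decides* a boolean query *with early stopping* if it derives S on every true instance, and terminates without deriving S on every false instance. By safety, each round of bottom-up evaluation is finite. So evaluation, interrupted when S appears, always halts.

View flat instances as relational structures, as in Section 3.3. The Duplicator wins the *existential k-pebble game* from K to J if there is a nonempty family of partial homomorphisms from K to J with these properties:

- every member is defined on at most k values;
- the family is closed under restriction;
- every member defined on fewer than k values extends, within the family, to any further value of K.

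We use two results of Kolaitis and Vardi [12, 13], for a finite vocabulary. First, if the Duplicator wins, then every constant-free boolean Datalog program with at most k variables per rule that accepts K also accepts J. Second, from J and k one can construct a Datalog program that accepts exactly those K for which the Duplicator does not win.

Write K ≼ₖ J if len(K) ≤ len(J) and the Duplicator wins the k-pebble game from K to J.

**Theorem 7.1.** *Let Q be a boolean query that is invariant under permutations of* **dom**. *The following are equivalent.*

1. *Some negation-free program decides Q with early stopping.*
2. *Q is computable, and from each false instance J one can compute a number k such that every K with K ≼ₖ J is false.*

*Proof.* Assume 1, with program P. Then Q is computable. By invariance, we may assume that the instances considered avoid the constants of P.

Given a false instance J, run P and let s bound the sizes of all facts in P(J). Add to Pˢ rules that derive S from each non-input predicate representing facts of size above s. By Lemma 3.3, the resulting plain program rejects J. Remove its constants, and let k bound the number of variables in its rules.

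If K ≼ₖ J, then this program also rejects K, and len(K) ≤ s. By induction on derivations, every fact that P derives on K is reproduced by Pˢ and has size at most s. Indeed, a first larger fact would be reproduced and would cause acceptance. Hence P does not derive S on K, and K is false.

Now assume 2. A homomorphism from K to J gives K ≼ₖ J for all k, so Q is ∅-preserved. If Q is always true, there is nothing to prove. Otherwise, computably enumerate the false instances J₀, J₁, …, with their numbers k₀, k₁, ….

Let Dₙ consist of Tₙ from Lemma 3.4, together with the Kolaitis–Vardi program for Jₙ and kₙ. The latter uses separate relation names and has its own goal predicate. Build the interpreter of Lemma 4.1 with one further code relation, Next. For each clock value aⁿ, it holds the triple consisting of aⁿ, the name of that goal, and len(Jₙ) in unary. Define the clock by

```
Clock(ε)    ← .
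Clock($n·a) ← Next($n,$t,$m), F($t, ε).
Clock($n·a) ← Next($n,$t,$m), Len($x, $m·a).
```

On input K, the clock moves from n to n + 1 exactly when K ≼ₖ Jₙ fails for k = kₙ.

If K is false, then K = Jₙ for some n, so the clock does not pass n. The program terminates, and by Lemma 3.4 it does not derive S. If K is true, condition 2 ensures that the clock never stops. Some Tₙ then derives S. ∎

Early stopping does not suffice for Unsolvable. Let B be the instance with two values, read as 0 and 1, that contains all true equations. An instance of paths of length three is solvable exactly when it maps homomorphically to B. If condition 2 held for B with some k, such an instance K would be solvable exactly when K ≼ₖ B. The Kolaitis–Vardi program would then express Unsolvable in Datalog.

Early stopping does add power, however.

**Example 7.2.** By diagonalization, take an infinite decidable set L of primes that is not decidable in polynomial time in unary notation. Ask whether the graph formed by the input paths of length two has a closed walk whose length is in L.

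This query is computable. If some strongly connected component has period one, it has closed walks of all large lengths, and the answer is yes. Otherwise, a prime length of a closed walk equals the period of its component, so it is at most the number of nodes.

Condition 2 holds with k = 3, since a closed walk can be transferred by leaving one pebble at its start and advancing the other two. So the query is decided with early stopping.

On a directed cycle of prime length p, the query is true exactly when p ∈ L. Classical Datalog runs in polynomial time, so by Corollary 4.3 no everywhere terminating negation-free program computes it.

## 8 Conclusion

Negation in Sequence Datalog has a use apart from expressing nonmonotone queries: it lets a program recognize that it has run out of new values. Without it, a program that terminates on all inputs can build only paths whose lengths are bounded in terms of the longest input path. In fragments that lack recursion or intermediate predicates, programs for preserved queries obey such a bound anyway, which is why their negation can be removed.

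Existential rules offer a useful comparison. They express all recursively enumerable boolean queries closed under homomorphisms [18], and rule sets with a terminating standard chase express all the decidable ones [5]. Theorem 4.7 is in the same spirit, with the nonequality in the role of the applicability test of the standard chase. For fixpoint logic, Dawar and Kreutzer [6] found preserved queries outside Datalog.

Definability by a computable sequence of formulas, one for each value of a parameter, was studied by Flum and Grohe [9]. In Theorem 4.2 the same notion arises from a termination requirement on a single program. Other string languages, such as FC-Datalog [10, 3], ensure termination by restricting variables to factors of one input word.

One question remains for the language without atomic variables. Its negation-free programs are preserved even when values other than their constants are replaced by arbitrary paths, including the empty one. The relation Len, on which our interpreter depends, is then no longer definable. Which queries do the terminating programs of that language express?
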